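# Sharp convergence rates for continuum limits of gap-junction networks, with and without rectifying synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a network of $N$ FitzHugh-Nagumo neurons with electrical synapses can reproduce a reaction-convection-diffusion model with constant coefficients in an $m$-dimensional periodic box. The error is measured in the maximum norm, over a finite time interval and a ball of smooth initial data. If all synapses have the same fixed conductance, no choice of positions and connections gives an error of smaller order than $N^{-3/(m+2)}$, and we construct lattice networks that attain this order. They use rectifying synapses, even when the limit model has no convection. For non-rectifying networks, and for translation-invariant ones, the error is at least of order $N^{-2/(m+2)}$, which is attained in the absence of convection. In both cases the optimal rate requires of the order of $N^{2/(m+2)}$ inputs for some neuron, and this many inputs per neuron suffice. If the conductances are unrestricted, the two rates become $N^{-3/m}$ and $N^{-2/m}$.

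## 1 Introduction

When a large population of neurons is replaced by a continuum, one needs to know how much is lost in the replacement. The answer depends on the number of cells and also on the way they are wired, so it is natural to ask for the best that any wiring can do. This paper answers the question, up to constant factors, for FitzHugh-Nagumo neurons coupled by gap junctions in a periodic box.

A gap junction carries a current proportional to the difference of two potentials. It is *non-rectifying* if it acts equally on both cells, and *rectifying* otherwise. Canuto and Cattani [4] derived a continuous model from such networks in two ways. In their Approach I, each neuron has a fixed number of inputs and the conductance grows with $N$. In their Approach II, the conductance stays essentially fixed and the number of inputs grows like $N^{2/(m+2)}$, where $m$ is the space dimension. Their deterministic networks are translation invariant, and rectifying synapses serve to generate convection. On a symmetric ring they obtain truncation errors of order $N^{-2}$ and $N^{-2/3}$, respectively. With convection, their estimate for Approach II is of order $N^{-1/3}$. More recently, Oyarzún and Veneroni [9] proved subsequential convergence of a related undirected lattice network to the bidomain model.

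These rates reflect a classical obstruction: a difference formula for diffusion with non-negative weights has a truncation error of order at most two [6, Sect. I.7]. Higher-order monotone formulas such as that of [8] are only inverse-positive, and do not correspond to networks with non-negative conductances. However, the error of a solution can be smaller than the truncation error, a phenomenon known as supra-convergence [7, 1]. The classical obstruction therefore says little about networks whose wiring changes from one neuron to the next. We are not aware of an earlier determination of the optimal error over such networks.

We show that the exponent of the symmetric constructions in [4] is the best possible among non-rectifying networks. Rectifying synapses multiply it by $3/2$, and no network does better. For smooth data, a finite time interval and the maximum norm, the optimal errors are as follows.

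| | Non-rectifying, no convection | General, any convection |
|---|---|---|
| Unrestricted conductances | $N^{-2/m}$ | $N^{-3/m}$ |
| Identical fixed conductances | $N^{-2/(m+2)}$ | $N^{-3/(m+2)}$ |
| The same, at most $K$ inputs per neuron | $\max\{N^{-2/(m+2)},K^{-1}\}$ | $\max\{N^{-3/(m+2)},K^{-3/2}\}$ |

The lower bounds allow arbitrary positions, connections of arbitrary length and arbitrary non-negative conductances below the given value. The upper bounds are attained on the lattice of [4], with $N=n^m$. On a ring with fixed conductance, the rates $N^{-2/3}$ and $N^{-1/3}$ are both replaced by $N^{-1}$.

Some of our tools are standard. Correctors come from homogenization [3]. In that theory the fourth-order dispersion term of a self-adjoint periodic operator is known to have a sign [5], which is the closest analogue of our bound for non-rectifying networks. The construction also uses convex separation to find positive stencils, as in [11], the rounding argument of Beck and Fiala [2], and Prouhet's partition of the integers [10].

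Sections 2 and 3 introduce the models and reduce the problem to a linear one. Section 4 exhibits the gain in accuracy on a ring with three inputs per neuron. The lower bounds are proved in Section 5 (Theorem 5.4), and the matching networks are built in Section 6 (Theorem 6.2).

## 2 The discrete and continuous FitzHugh-Nagumo models

Let $B=\mathbb R^m/\mathbb Z^m$, with $m\ge1$. A *network* $G$ consists of positions $x_1,\dots,x_N\in B$ and conductances $a_{ij}\ge0$, with $a_{ii}=0$. Neuron $j$ is an *input* of neuron $i$ if $a_{ij}>0$. We write
$$(\Lambda w)_i=\sum_j a_{ij}(w_j-w_i),$$
so that $-\Lambda$ is the Laplacian matrix of the graph. The network is *non-rectifying* if $a_{ij}=a_{ji}$. It is *homogeneous* if the neurons form the lattice $n^{-1}\mathbb Z^m/\mathbb Z^m$ and $a_{ij}$ depends only on $x_j-x_i$.

Given $a,b,c>0$, set $f(v,r)=-v(a-v)(1-v)-r$ and $g(v,r)=bv-cr$. The discrete model is
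$$\dot v_i=f(v_i,r_i)+(\Lambda \underline v)_i,\qquad \dot r_i=g(v_i,r_i),\tag{2.1}$$
where $\underline v=(v_i)$. Given $d^*>0$ and $c^*\in\mathbb R^m$, the continuous model is
$$\partial_tv=f(v,r)+\mathcal Av,\qquad \partial_tr=g(v,r),\qquad \mathcal A=d^*\Delta+c^*\cdot\nabla .\tag{2.2}$$

We fix $T>0$, $M>0$ and an integer $s\ge5$, and consider initial data with
$$\|v_0\|_{C^s}\le M,\qquad \|r_0\|_{C^s}\le M.\tag{2.3}$$
The network starts from the values of these data at the points $x_i$. The symbols $\lesssim$, $\gtrsim$, $\simeq$ and $O(\cdot)$ hide constants that depend only on $m,a,b,c,d^*,c^*,T,M,s$, unless we say otherwise. A function on $B$ is identified with the vector of its values at the $x_i$ whenever it is compared with a vector.

We recall the standard a priori bounds. The semigroups $e^{t\Lambda}$ and $e^{t\mathcal A}$ are positive contractions in the maximum norm. For $R_0$ large, the field $(f,g)$ points strictly into the rectangle $\{|v|\le R_0,\ |r|\le2bR_0/c\}$. By the maximum principle, the solutions of (2.1) and (2.2) stay in this rectangle, whatever the network (see [12, Ch. 14]). The spatial derivatives of order $j$ of $(v,r)$ solve a linear system with bounded coefficients, whose source is a polynomial in the derivatives of lower order. Duhamel's formula, Gronwall's lemma and induction on $j$ give
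$$\|v(t)\|_{C^s}+\|r(t)\|_{C^s}+\|\partial_tv(t)\|_{C^{s-2}}\lesssim1,\qquad0\le t\le T.\tag{2.4}$$

## 3 The accuracy of a diffusive coupling

**Definition 3.1.** The *error* of a network $G$ is
$$\mathcal E(G)=\sup\ \max_{0\le t\le T}\ \max_i\ \big(|v_i(t)-v(x_i,t)|+|r_i(t)-r(x_i,t)|\big),$$
where the supremum is over the data (2.3).

By the bounds above, $\mathcal E(G)\lesssim1$ for every network. We first give a sufficient condition for the error to be small.

**Proposition 3.2.** *Let $U:C^3(B)\to\mathbb R^N$ be a linear map such that*
$$\|U\phi-\phi\|_\infty\le\eta\|\phi\|_{C^3},\qquad \|\Lambda U\phi-\mathcal A\phi\|_\infty\le\eta\|\phi\|_{C^5}$$
*for all $\phi$ in $C^3(B)$ and $C^5(B)$, respectively. Then $\mathcal E(G)\lesssim\eta$.*

*Proof.* Set $w=\underline v-Uv$ and $w'_i=r_i-r(x_i,\cdot)$. Then
$$\dot w=\Lambda w+[f(\underline v,\underline r)-f(v,r)]+[\Lambda Uv-\mathcal Av]+[\partial_tv-U\partial_tv].$$
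By (2.4), the last two brackets and $w(0)$ are $O(\eta)$. The first bracket and $\dot w'$ are $O(\|w\|_\infty+\|w'\|_\infty+\eta)$, and $w'(0)=0$. Since $e^{t\Lambda}$ is a contraction, Gronwall's lemma gives $\|w\|_\infty+\|w'\|_\infty\lesssim\eta$ on $[0,T]$. ∎

Conversely, an accurate network has approximate Fourier modes. Let $e_1,\dots,e_m$ be the coordinate vectors, and set
$$\mathcal K=\{2\pi e_\alpha,\ 2\pi(e_\alpha+e_{\alpha'}):1\le\alpha,\alpha'\le m\},\qquad E_k(x)=e^{\mathrm ik\cdot x},\qquad\lambda_k=\mathrm i\,c^*\cdot k-d^*|k|^2 .$$
Note that $\mathcal K$ contains $4\pi e_\alpha$, and that $\mathcal AE_k=\lambda_kE_k$.

**Proposition 3.3.** *Let $\mathcal E(G)\le\varepsilon$. For each $k\in\mathcal K$ there is $u^k\in\mathbb C^N$ such that*
$$\|u^k-E_k\|_\infty+\|\Lambda u^k-\lambda_kE_k\|_\infty\lesssim\varepsilon.\tag{3.1}$$
*If $G$ is homogeneous, $u^k$ is a multiple of $E_k$.*

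*Proof.* Take $\xi\ge1$, $r_0=0$ and $\|v_0\|_{C^s}\le M$. The function $V=\int_0^Te^{-\xi t}v\,dt$ satisfies
$$(\xi-\mathcal A)V=v_0+F,\qquad F=-e^{-\xi T}v(T)+\int_0^Te^{-\xi t}f(v,r)\,dt .$$
By (2.4), we can fix the constant $\xi$ so large that $\|F\|_{C^s}\le M/2$ for all such $v_0$. The same computation for $\underline V=\int_0^Te^{-\xi t}\underline v\,dt$ gives
$$(\xi-\Lambda)\underline V=v_0+F+O(\varepsilon),\qquad \underline V=V+O(\varepsilon).$$

Consider the linear map $Z\phi=(\xi-\Lambda)^{-1}\phi-(\xi-\mathcal A)^{-1}\phi$ from $C^s(B)$ to $(\mathbb R^N,\|\cdot\|_\infty)$. Both resolvents have norm at most $1/\xi$ in the maximum norm. Hence $\|Z\|$ is finite, and the identities above give $\|Z(v_0+F)\|_\infty\le C\varepsilon$. It follows that $\|Zv_0\|_\infty\le C\varepsilon+M\|Z\|/2$. Taking the supremum over $v_0$, we obtain $\|Z\|\le 2C\varepsilon/M$.

Now set $u^k=(\xi-\lambda_k)(\xi-\Lambda)^{-1}E_k$. Then
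$$u^k-E_k=(\xi-\lambda_k)ZE_k,\qquad \Lambda u^k-\lambda_kE_k=\xi(u^k-E_k),$$
which proves (3.1). In a homogeneous network $E_k$ is an eigenvector of $\Lambda$, whence the last assertion. ∎

## 4 One-dimensional dynamics

We begin with an example that displays the mechanism. Let $m=1$ and $c^*=0$, let $N\ge8$ be even, and put $h=1/N$, $x_i=ih$ and $\sigma_i=(-1)^i$. Even and odd neurons are wired as mirror images of each other:
$$(\Lambda w)_i=\frac{d^*}{540h^2}\Big[123\,(w_{i-2\sigma_i}-w_i)+75\,(w_{i+2\sigma_i}-w_i)+32\,(w_{i+3\sigma_i}-w_i)\Big].\tag{4.1}$$

**Proposition 4.1.** *The ring (4.1) has error $\mathcal E(G)\lesssim N^{-3}$.*

*Proof.* The moments of orders $1,2,3,4$ of the weights $123,75,32$, placed at $-2,2,3$, are $0$, $1080$, $480$ and $5760$. On the vector $\phi(x_j)$, the bracket in (4.1) therefore equals
$$540h^2\phi''+80\sigma_ih^3\phi'''+240h^4\phi''''+O(h^5\|\phi\|_{C^5}),$$
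with derivatives taken at $x_i$. Only the third input has parity opposite to that of $i$. Hence, on the vector $\sigma_j\phi'''(x_j)$, the bracket equals
$$-64\sigma_i\phi'''-192h\phi''''+O(h^2\|\phi\|_{C^5}).$$
With $(U\phi)_j=\phi(x_j)+\frac54h^3\sigma_j\phi'''(x_j)$, the third and fourth derivatives both cancel. Proposition 3.2 applies with $\eta\simeq h^3$. ∎

The truncation error of (4.1) is only of first order. Its oscillating part creates a ripple of size $h^3$ in the potential. The rectifying synapses act on this ripple and produce a term that cancels the usual second-order error. The next section shows that a ripple of this size cannot be avoided.

## 5 Multi-dimensional dynamics: lower bounds

In this section $G$ is any network of $N$ neurons with $a_{ij}\le d$ and at most $K$ inputs per neuron. No constant depends on $N$, $d$ or $K$. The relevant length is
$$\ell=\min\Big\{1,\ \max\big\{N^{-1/m},\ (dN)^{-1/(m+2)},\ (dK)^{-1/2}\big\}\Big\}.\tag{5.1}$$
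We assume $\mathcal E(G)\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0<1$ is a sufficiently small constant.

### 5.1 Corrected positions

As $\Lambda$ generates a finite Markov chain, there is a probability vector $\nu$ with $\sum_i\nu_i(\Lambda w)_i=0$ for all $w$. If $G$ is non-rectifying, we take $\nu$ uniform. For a vector $w$ and an array $F$, we write
$$\langle w\rangle=\sum_i\nu_iw_i,\qquad\|w\|_1=\langle|w|\rangle,\qquad [\![F]\!]=\sum_{i,j}\nu_ia_{ij}F_{ij},\qquad (Dw)_{ij}=w_j-w_i .$$
Expanding $\langle\Lambda(ww')\rangle=0$, we get
$$[\![Dw\,Dw']\!]=-\langle w\Lambda w'\rangle-\langle w'\Lambda w\rangle,\qquad\text{hence}\qquad[\![|Dw|^2]\!]\le2\|w\|_\infty\|\Lambda w\|_1.\tag{5.2}$$

It is convenient to locate the neurons by the phases of the vectors in (3.1). Define $y_i\in B$ and $\gamma^k\in\mathbb C^N$ by
$$e^{2\pi\mathrm i\,y_{i,\alpha}}=u_i^{2\pi e_\alpha}/|u_i^{2\pi e_\alpha}|,\qquad u_i^k=E_k(y_i)(1+\gamma_i^k).$$
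Then $|y_i-x_i|\lesssim\varepsilon$ and $\|\gamma^k\|_\infty\lesssim\varepsilon$. Moreover, $\gamma^{2\pi e_\alpha}$ is real. Let $z_{ij}\in(-\frac12,\frac12]^m$ represent $y_j-y_i$, and set
$$\mu_l=[\![|z|^l]\!],\qquad p_i=\sum_ja_{ij}z_{ij},\qquad q_i=\sum_ja_{ij}z_{ij}z_{ij}^T,$$
$$S_i^k=\sum_ja_{ij}(e^{\mathrm ik\cdot z_{ij}}-1),\qquad\Gamma_i^k=\sum_ja_{ij}(e^{\mathrm ik\cdot z_{ij}}-1)(D\gamma^k)_{ij}.$$

**Proposition 5.1.** *For $k\in\mathcal K$ we have*
$$\mu_2+\|p\|_1+\|S^k\|_1\lesssim1,\qquad[\![|D\gamma^k|^2]\!]\lesssim\varepsilon,\qquad\|\Gamma^k\|_1\lesssim\varepsilon^{1/2},$$
*and*
$$\Lambda\gamma^k+\Gamma^k+S^k=\lambda_k+\theta^k,\qquad\text{with }\ \|\theta^k\|_1\lesssim\varepsilon.\tag{5.3}$$

*Proof.* By (3.1) and (5.2), $[\![|Du^k|^2]\!]\lesssim1$. The map $u\mapsto u/|u|$ is Lipschitz on $\{|u|\ge1/2\}$, so $|z|\lesssim\sum_\alpha|Du^{2\pi e_\alpha}|$ and $\mu_2\lesssim1$. Since $|D\gamma^k|\lesssim|Du^k|+|z|$, we also get $[\![|D\gamma^k|^2]\!]\lesssim1$. The Cauchy-Schwarz inequality then gives $\|\Gamma^k\|_1\lesssim1$.

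Dividing $(\Lambda u^k)_i$ by $E_k(y_i)$ and using (3.1), we find
$$\Lambda\gamma^k+\Gamma^k+(1+\gamma^k)S^k=\lambda_k+O(\varepsilon)\tag{5.4}$$
at every neuron. For $k=2\pi e_\alpha$ the vector $\gamma^k$ is real, so the imaginary part of (5.4) yields $\|\operatorname{Im}S^k\|_1\lesssim1$. On the other hand, for every $k\in\mathcal K$,
$$\|S^k-\mathrm ik\cdot p\|_1\lesssim\mu_2\lesssim1.$$
Thus $\|p\|_1\lesssim1$, and then $\|S^k\|_1\lesssim1$ for all $k\in\mathcal K$.

Now (5.4) implies both (5.3) and $\|\Lambda\gamma^k\|_1\lesssim1$. By (5.2), $[\![|D\gamma^k|^2]\!]\lesssim\varepsilon$. A second use of the Cauchy-Schwarz inequality gives the bound on $\Gamma^k$. ∎

### 5.2 The length of the connections

The next estimate is the source of the exponents $2$ and $3$. Set
$$\rho=\varepsilon^{1/2}\ \text{ if $G$ is non-rectifying or homogeneous},\qquad\rho=\varepsilon^{1/3}\ \text{ otherwise}.$$

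**Proposition 5.2.** *We have $\mu_4\lesssim\rho^2$ and $\mu_3\lesssim\rho$.*

*Proof.* Since $\mu_3\le(\mu_2\mu_4)^{1/2}$, it suffices to bound $\mu_4$. Fix $\alpha$, and put $k=2\pi e_\alpha$, $\zeta=k\cdot z\in(-\pi,\pi]$ and $\chi=\operatorname{Im}\gamma^{2k}$.

Subtract four times equation (5.3) for $k$ from the equation for $2k$, take real parts, and apply $\langle\cdot\rangle$. The terms containing $\Lambda$ disappear, and $\operatorname{Re}(\lambda_{2k}-4\lambda_k)=0$. Since $\cos2\zeta-4\cos\zeta+3=2(1-\cos\zeta)^2$, we obtain
$$2[\![(1-\cos\zeta)^2]\!]=I_\alpha+[\![(1-\cos2\zeta)\,D\operatorname{Re}\gamma^{2k}]\!]-4[\![(1-\cos\zeta)\,D\gamma^k]\!]+O(\varepsilon),$$
where
$$I_\alpha=[\![\sin2\zeta\ D\chi]\!].$$
By Proposition 5.1, the two middle terms on the right are $O((\varepsilon\mu_4)^{1/2})$. We sum over $\alpha$, use $(1-\cos\zeta)^2\gtrsim\zeta^4$, and absorb these terms by Young's inequality. This gives
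$$\mu_4\lesssim\varepsilon+\sum_\alpha|I_\alpha|.\tag{5.5}$$

If $G$ is homogeneous, then $y_i-x_i$ and $\gamma_i^{2k}$ do not depend on $i$, so $I_\alpha=0$. If $G$ is non-rectifying, then $\nu_ia_{ij}$ is symmetric and $\sin2\zeta_{ij}$ is antisymmetric, so
$$I_\alpha=-2\langle\chi\operatorname{Im}S^{2k}\rangle=O(\varepsilon).$$
In both cases $\mu_4\lesssim\varepsilon$.

In the general case, subtract twice equation (5.3) for $k$ from the equation for $2k$, and take imaginary parts. Here $\gamma^k$ is real, $\operatorname{Im}(\lambda_{2k}-2\lambda_k)=0$ and $|\sin2\zeta-2\sin\zeta|\lesssim|z|^3$. Hence
$$\|\Lambda\chi\|_1\lesssim\mu_3+\varepsilon^{1/2}\lesssim\mu_4^{1/2}+\varepsilon^{1/2}.$$
Since $\|\chi\|_\infty\lesssim\varepsilon$, the Cauchy-Schwarz inequality and (5.2) yield
$$|I_\alpha|\lesssim[\![|D\chi|^2]\!]^{1/2}\lesssim\varepsilon^{1/2}\mu_4^{1/4}+\varepsilon^{3/4}.$$
Substituting in (5.5) and using Young's inequality once more, we conclude that $\mu_4\lesssim\varepsilon^{2/3}$. ∎

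### 5.3 Counting the neurons

Short connections can produce a prescribed diffusion only if there are many of them. A network might try to exploit this by gathering its neurons in dense clusters. To exclude that possibility, we show that diffusion takes place throughout the box. In this subsection, functions on $B$ are evaluated at the points $y_i$.

**Proposition 5.3.** *Let $\rho\le R\le1$, and let $\psi$ be a real function with $\|\psi\|_{C^j}\lesssim R^{-j}$ for $0\le j\le4$. Then*
$$\Big|\langle\psi\operatorname{tr}q\rangle-2md^*\int_B\psi\Big|\lesssim\rho/R.$$

*Proof.* Let $F\in C^2(B)$ be real. By Taylor's formula and Proposition 5.1,
$$\|\Lambda F\|_1\lesssim\|F\|_{C^2},\qquad[\![|DF|^2]\!]\lesssim\|F\|_{C^1}^2 .$$
The identity in (5.2) then gives $|\langle F\Lambda\gamma^k\rangle|\lesssim\varepsilon^{1/2}\|F\|_{C^1}+\varepsilon\|F\|_{C^2}$. Moreover,
$$\|S^k-\mathrm ik\cdot p+\tfrac12k^Tqk\|_1\lesssim\mu_3\lesssim\rho .$$
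We multiply (5.3) by $F$, average, and separate real and imaginary parts. The vectors $k\in\mathcal K$ determine any linear form and any quadratic form, and $\varepsilon^{1/2}\le\rho$. Therefore
$$|\langle F\,(p-c^*)\rangle|+|\langle F\,(q-2d^*I)\rangle|\lesssim\rho\|F\|_{C^1}+\rho^2\|F\|_{C^2}.\tag{5.6}$$

For $\phi\in C^4(B)$, Taylor's formula gives
$$0=\langle\Lambda\phi\rangle=\langle p\cdot\nabla\phi+\tfrac12\,q:\nabla^2\phi\rangle+O(\mu_3\|\phi\|_{C^3}).$$
Applying (5.6) to the first and second derivatives of $\phi$, we deduce
$$|\langle\mathcal A\phi\rangle|\lesssim\rho\|\phi\|_{C^3}+\rho^2\|\phi\|_{C^4}.\tag{5.7}$$

Let $\psi_0=\psi-\int_B\psi$ and $\phi=-\int_0^\infty e^{t\mathcal A}\psi_0\,dt$, so that $\mathcal A\phi=\psi_0$. The operator $e^{t\mathcal A}$ is the convolution with a translated Gaussian. For $j=3,4$ we thus have $\|e^{t\mathcal A}\psi_0\|_{C^j}\lesssim\min\{R^{-j},t^{-j/2}\}$ when $t\le1$, with exponential decay when $t\ge1$. It follows that $\|\phi\|_{C^j}\lesssim R^{2-j}$, and (5.7) gives $|\langle\psi\rangle-\int_B\psi|\lesssim\rho/R$. It remains to apply (5.6) with $F=\psi$. ∎

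We can now state the lower bounds.

**Theorem 5.4.** *Let $G$ be any network of $N$ neurons in $B$, with conductances in $[0,d]$ and at most $K$ inputs per neuron, and let $\ell$ be given by (5.1). Then*
$$\mathcal E(G)\gtrsim\ell^3 .$$
*If $G$ is non-rectifying or homogeneous, then*
$$\mathcal E(G)\gtrsim\ell^2 .$$
*The constants do not depend on $N$, $d$, $K$ or the positions.*

*Proof.* Since $\ell\le1$, we may assume $\mathcal E(G)\le\varepsilon\le\varepsilon_0$, and we must show that $\rho\gtrsim\ell$. Put $R=L\rho$, where $L\ge1$ is a constant chosen below. We then take $\varepsilon_0$ so small that $R\le1/4$.

Let $b_R\simeq R^m$ be the volume of a ball of radius $2R$. Let $A$ be the set of $y\in B$ such that at most $2Nb_R$ indices $j$ satisfy $\operatorname{dist}(y,y_j)\le2R$. The mean number of such indices is $Nb_R$, so $|A|\ge1/2$ by Markov's inequality. Let $\psi$ be the convolution of $\mathbf 1_A$ with a standard mollifier of radius $R$. Then $0\le\psi\le1$ and $\int_B\psi\ge1/2$, and $\psi$ satisfies the assumptions of Proposition 5.3.

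By Propositions 5.2 and 5.3,
$$\sum_i\nu_i\psi(y_i)\sum_{j:\,|z_{ij}|\le R}a_{ij}|z_{ij}|^2\ \ge\ \langle\psi\operatorname{tr}q\rangle-\frac{\mu_4}{R^2}\ \ge\ md^*-\frac CL .$$
Fix $L$ so that the right-hand side is at least $md^*/2$. Then there is a neuron $i$ such that
$$\psi(y_i)>0,\qquad\sum_{j:\,|z_{ij}|\le R}a_{ij}|z_{ij}|^2\ge md^*/2 .$$
Let $n_i$ be the number of its inputs with $|z_{ij}|\le R$. The second inequality gives $n_i\ge1$ and $dn_iR^2\gtrsim1$. The first one shows that $y_i$ lies within distance $R$ of a point of $A$, so $n_i\le 2Nb_R\lesssim NR^m$. Finally, $n_i\le K$. Therefore
$$NR^m\gtrsim1,\qquad dNR^{m+2}\gtrsim1,\qquad dKR^2\gtrsim1,$$
which gives $\rho\simeq R\gtrsim\ell$. ∎

**Remark 5.5.** The proof uses only Proposition 3.3. Suppose that $\|e^{t\Lambda}E_k-e^{\lambda_kt}E_k\|_\infty\le\varepsilon$ for $k\in\mathcal K$ and for $t$ in some interval $[t_0,t_1]$, with $0\le t_0<t_1$. Then the mean of $e^{-\lambda_kt}e^{t\Lambda}E_k$ over that interval satisfies (3.1), with constants depending on $t_0$ and $t_1$. Thus, for the linear equation $\partial_tv=\mathcal Av$, the same lower bounds hold for finitely many trigonometric data and on any time window. In particular, they are not caused by an initial layer.

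## 6 Multi-dimensional dynamics: optimal networks

We now place $N=n^m$ neurons on the lattice of spacing $h=1/n$, and build networks with error $O(\ell^3)$ or $O(\ell^2)$. In this section $\rho=L\ell$, where $L$ is a large constant.

We may assume $\rho\le\rho_0$ for a small constant $\rho_0<1/2$. Indeed, otherwise $\ell\gtrsim1$, and the network without connections satisfies the desired bounds. By (5.1),
$$\rho\ge Lh,\qquad dN\rho^{m+2}\ge L^{m+2},\qquad dK\rho^2\ge L^2 .\tag{6.1}$$
The constants $L$ and $\rho_0$ are chosen last. In Sections 6.1 and 6.4, where all conductances equal $d$, constants may also depend on $d$.

### 6.1 Non-rectifying interactions

Let $c^*=0$. The following is a small modification of Approach II of [4].

Split the lattice vectors $z$ with $\rho/2\le|z|\le\rho$ into orbits under permutations and sign changes of the coordinates. Each orbit contributes $O(\rho^2)$ to $d\sum|z|^2$. By (6.1), all orbits together contribute at least $2md^*$ if $L$ is large. Adding orbits one at a time, we find an invariant set $\mathcal Q$ with
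$$d\sum_{z\in\mathcal Q}|z|^2=2md^*+O(\rho^2).$$
It has $O(\rho^{-2})$ elements, hence at most $K$ if $L$ is large.

Set $a_{ij}=d$ if $x_j-x_i\in\mathcal Q$, and $a_{ij}=0$ otherwise. By symmetry and Taylor's formula, $\Lambda\phi=d^*\Delta\phi+O(\rho^2\|\phi\|_{C^4})$. Proposition 3.2, with $U\phi=\phi$, gives $\mathcal E(G)\lesssim\ell^2$.

### 6.2 Types of neurons

The two parities of Section 4 are replaced by $m+1$ *types* $\tau\in\{0,e_1,\dots,e_m\}$. To each type we attach the operator
$$\mathcal T_\tau=I+\tau\cdot\nabla\Delta .$$
Let $\mathcal P$ be the space of real polynomials $P(z)$ of degree at most four with $P(0)=0$. For a linear functional $w$ on $\mathcal P$, write $w_\beta=w(z^\beta/\beta!)$ for $1\le|\beta|\le4$, and $|w|=\max_\beta|w_\beta|$.

Fix the type $\tau_0$ of the receiving neuron. An input of type $\tau$ at relative position $z$, and the target of the construction, are represented by the functionals
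$$w_{z,\tau}(P)=\mathcal T_\tau P(z)-\mathcal T_{\tau_0}P(0),\qquad\omega(P)=d^*\Delta P(0).$$

**Proposition 6.1.** *For each $\tau_0$, the functional $\omega$ is an interior point of the convex cone generated by the $w_{z,\tau}$, where $0<|z|<1/2$ and $\tau$ ranges over all types.*

*Proof.* Otherwise, by separation, there is $P\ne0$ in $\mathcal P$ such that $\Delta P(0)\le0$ and
$$\mathcal T_\tau P(z)\ge\mathcal T_{\tau_0}P(0)\qquad\text{for all }\tau\text{ and all }|z|<1/2 .\tag{6.2}$$
Let $P_j$ be the homogeneous part of $P$ of degree $j$. The polynomial $\mathcal T_{\tau_0}P$ has a local minimum at $0$, and differs from $P$ by an affine function. Hence $P_2\ge0$. Together with $\Delta P(0)\le0$, this forces $P_2=0$. The minimum property then gives $P_3=0$ and $P_4\ge0$.

Consequently, for every $\tau$,
$$\mathcal T_\tau P=(P_1+\tau\cdot\nabla\Delta P_4)+P_4$$
vanishes at $0$. By (6.2) it is non-negative near $0$, so its linear part $P_1+\tau\cdot\nabla\Delta P_4$ is zero. The choice $\tau=0$ gives $P_1=0$, and the other choices give $\nabla\Delta P_4=0$. Since $\Delta P_4$ is homogeneous of degree two, $P_4$ is harmonic. It is also non-negative and vanishes at $0$. Therefore $P_4=0$, a contradiction. ∎

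We need a finite and stable form of this result. Enclose $\omega$ in the interior of a simplex with vertices in the cone. This gives distinct pairs $(\bar z_l,\bar\tau_l)$, $1\le l\le n_*$, whose functionals $\bar w_l$ span the dual of $\mathcal P$ and represent $\omega$ with strictly positive coefficients. Choose a basis among the $\bar w_l$, and solve for its coefficients while keeping the others fixed. By continuity, there are $\delta\in(0,1)$ and $\bar\kappa>0$ such that
$$|w'_l-\bar w_l|\le\delta\ \ \forall l,\quad|\omega'-\omega|\le\delta\quad\Longrightarrow\quad\omega'=\sum_l\kappa_lw'_l\ \text{ for some }\kappa_l\in[0,\bar\kappa].\tag{6.3}$$

Finally, choose $\delta'>0$ so that the balls $B_l$ of centre $\bar z_l$ and radius $\delta'$ have three properties. They lie in $\{0<|z|<1/2\}$; balls with the same type $\bar\tau_l$ are disjoint; and $|w_{z,\bar\tau_l}-\bar w_l|\le\delta/2$ on $B_l$. As there are finitely many $\tau_0$, we use the same $\delta,\delta',\bar\kappa$, and a common bound $n_*$, for all of them.

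### 6.3 Rectifying interactions with adjustable conductances

Let $J$ be the number of multi-indices $\beta$ with $1\le|\beta|\le2$. Cut each lattice line parallel to $e_1$ into *blocks* of $m+1+32J$ consecutive neurons, leaving a remainder shorter than a block. The first $m+1$ neurons of a block are called *regular*, and receive one type each. All other neurons have type $0$.

The rest of the block is divided into $J$ *switches* of 32 consecutive neurons, one switch of each *kind* $\beta$, $1\le|\beta|\le2$. The first neuron of a switch is *marked*. Switches are needed only in Section 6.4. There are $C_0,c_0>0$, depending only on $m$, such that every ball of radius $R\in[C_0h,1/2]$ contains at least $c_0NR^m$ blocks.

Given a constant $H\ge0$ with $H\rho\le\delta/4$, define
$$(U\phi)_j=\begin{cases}\phi(x_j)+H\rho^3\,\partial^\beta\phi(x_j)&\text{if $j$ is marked, in a switch of kind $\beta$},\\[2pt] \phi(x_j)+\rho^3\,\tau_j\cdot\nabla\Delta\phi(x_j)&\text{otherwise},\end{cases}$$
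where $\tau_j$ is the type of $j$. Then $\|U\phi-\phi\|_\infty\lesssim(1+H)\rho^3\|\phi\|_{C^3}$. Correspondingly, let $\mathcal S_j=I+H\rho^{3-|\beta|}\partial^\beta$ in the first case and $\mathcal S_j=\mathcal T_{\tau_j}$ in the second.

With $U$ fixed, the inputs of different neurons can be chosen independently. Fix a neuron $i$, and take $\tau_0=\tau_i$. Its inputs will have positions $x_j=x_i+\rho z_j$ with $|z_j|\le1/2$. Put
$$W_j(P)=\mathcal S_jP(z_j)-\mathcal S_iP(0).$$
Then $|W_j-w_{z_j,\tau_j}|\le2H\rho\le\delta/2$. In particular $|W_j|\le\bar W$, where $\bar W$ depends only on $m$.

For $P_\phi(z)=\sum_{1\le|\beta|\le4}\rho^{|\beta|}\partial^\beta\phi(x_i)z^\beta/\beta!$, Taylor's formula gives
$$(U\phi)_j-(U\phi)_i=W_j(P_\phi)+O(\rho^5\|\phi\|_{C^5}).$$
Let $\omega_\rho(P)=\omega(P)+\rho\,c^*\cdot\nabla P(0)$, so that $\omega_\rho(P_\phi)=\rho^2\mathcal A\phi(x_i)$. We take $\rho_0$ so small that $|\omega_\rho-\omega|\le\delta/2$. In terms of the residual
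$$\mathcal R=\rho^2\sum_ja_{ij}W_j-\omega_\rho,$$
we have
$$(\Lambda U\phi)_i-\mathcal A\phi(x_i)=\sum_{1\le|\beta|\le4}\rho^{|\beta|-2}\,\mathcal R_\beta\,\partial^\beta\phi(x_i)+O\Big(\rho^5\|\phi\|_{C^5}\sum_ja_{ij}\Big).$$
By Proposition 3.2, the bound $\mathcal E(G)\lesssim\rho^3$ follows once every neuron satisfies
$$\sum_ja_{ij}\lesssim\rho^{-2},\qquad|\mathcal R_\beta|\lesssim\rho^{5-|\beta|}\quad(1\le|\beta|\le4).\tag{6.4}$$

Let $Q=\lceil\bar\kappa/(d\rho^2)\rceil$. By (6.1), if $L$ is large, each ball $x_i+\rho B_l$ contains at least $Q$ blocks. We select in it a set $\mathcal N_l$ of $Q$ regular neurons of type $\bar\tau_l$. These sets are disjoint and do not contain $i$. Denote their union by $\mathcal N$.

The mean $w'_l$ of the $W_j$ over $\mathcal N_l$ is within $\delta$ of $\bar w_l$. We apply (6.3) and put $a_{ij}=\kappa_l/(\rho^2Q)$ for $j\in\mathcal N_l$. This shows that, whenever $|\omega'-\omega|\le\delta$, the system
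$$\rho^2\sum_{j\in\mathcal N}a_{ij}W_j=\omega',\qquad0\le a_{ij}\le d,\tag{6.5}$$
has a solution with $\sum_ja_{ij}\le n_*\bar\kappa\rho^{-2}$.

Taking $H=0$ and $\omega'=\omega_\rho$, we get $\mathcal R=0$, so (6.4) holds with constants independent of $d$. The number of inputs is at most $n_*+n_*\bar\kappa/(d\rho^2)$. By (6.1), this does not exceed $K$ if $K\ge2n_*$ and $L$ is large.

### 6.4 Rectifying interactions with identical conductances

We now require $a_{ij}\in\{0,d\}$. Rounding a solution of (6.5) will leave a residual of size $\rho^2$. According to (6.4), this is acceptable for $|\beta|\ge3$ but not for $|\beta|\le2$. The switches remove the remaining part.

Number the neurons of a switch from $0$ to $31$. Its *even half* consists of the numbers with an even sum of binary digits, and its *odd half* of the others. The marked neuron is in the even half. The product $\prod_{j=0}^4(1-t^{2^j})$ has a zero of order five at $t=1$. Hence any polynomial of degree at most four has the same sum over the two halves [10].

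Suppose that neuron $i$ receives input from the odd half of a switch of kind $\beta$, with marked neuron $j$, and that we replace this half by the even one. Then $\mathcal R(P)$ changes by exactly
$$dH\rho^{5-|\beta|}\,\partial^\beta P(z_j).\tag{6.6}$$
The reverse replacement has the opposite effect. We call either operation a *flip*. By (6.6), a flip changes $\mathcal R_\beta$ by exactly $\pm dH\rho^{5-|\beta|}$. It leaves unchanged every other $\mathcal R_{\beta'}$ with $|\beta'|\le|\beta|$, and changes the remaining components by at most $dH\rho^{5-|\beta|}$.

We fix the constants in the following order:
$$C_1=d\,\bar W\dim\mathcal P,\qquad\kappa_0=\frac{\delta}{128\,Jd\bar W},\qquad H=\frac{(m+1)C_1}{d\kappa_0}.$$
Then we reduce $\rho_0$ so that $H\rho_0\le\delta/4$ and $\rho_0^2\le\kappa_0$. The inputs of neuron $i$ are chosen in three steps.

*Connecting the switches.* Let $Q_0=\lceil\kappa_0\rho^{-2}\rceil\le2\kappa_0\rho^{-2}$. By (6.1), if $L$ is large, the ball of centre $x_i$ and radius $\rho/2$ contains $2Q_0$ blocks that do not contain $i$. In $Q_0$ of them we take the even half of every switch as inputs of $i$, with conductance $d$. In the other $Q_0$ we take the odd halves. These $32JQ_0$ inputs contribute to $\rho^2\sum_ja_{ij}W_j$ a functional $\omega_{\rm sw}$ with
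$$|\omega_{\rm sw}|\le64J\kappa_0d\bar W=\delta/2 .$$

*Rounding.* The solutions of (6.5) with $\omega'=\omega_\rho-\omega_{\rm sw}$ form a non-empty compact polytope. At a vertex, the functionals $W_j$ with $0<a_{ij}<d$ are linearly independent, so there are at most $\dim\mathcal P$ of them. We take a vertex and set those conductances to zero. All conductances now belong to $\{0,d\}$, and $|\mathcal R|\le C_1\rho^2$.

*Flipping.* For a given $\beta$ with $|\beta|\le2$, we can achieve
$$|\mathcal R_\beta|\le dH\rho^{5-|\beta|}$$
by $\lfloor|\mathcal R_\beta|/(dH\rho^{5-|\beta|})\rfloor$ flips of kind $\beta$, all in the same direction. Together, these flips change any other component by at most the initial value of $|\mathcal R_\beta|$.

We first do this for the $m$ indices with $|\beta|=1$, after which $|\mathcal R|\le(m+1)C_1\rho^2$. We then do it for the indices with $|\beta|=2$, which does not disturb the components already adjusted. For each $\beta$ the number of flips is at most
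$$\frac{(m+1)C_1\rho^2}{dH\rho^4}=\kappa_0\rho^{-2}\le Q_0,$$
so enough switches are available in either direction.

At the end $|\mathcal R_\beta|\lesssim\rho^{5-|\beta|}$ for $|\beta|\le2$, and $|\mathcal R_\beta|\lesssim\rho^2$ for $|\beta|=3,4$. The number of inputs is at most $n_*Q+32JQ_0\lesssim\rho^{-2}$, which does not exceed $K$ if $L$ is large. Thus (6.4) holds.

The three constructions prove the following result.

**Theorem 6.2.** *Let $N=n^m$, $d>0$ and $K\ge1$, and let $\ell$ be given by (5.1). Each of the following networks exists on the lattice $n^{-1}\mathbb Z^m/\mathbb Z^m$, with at most $K$ inputs per neuron and connections of length $\lesssim\ell$.*

*i) For any $c^*$, and $K$ larger than a constant: a network with conductances in $[0,d]$ and $\mathcal E(G)\lesssim\ell^3$. The constants do not depend on $d$.*

*ii) For any $c^*$: a network with conductances in $\{0,d\}$ and $\mathcal E(G)\lesssim\ell^3$. The constants may depend on $d$.*

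*iii) For $c^*=0$: a homogeneous non-rectifying network with conductances in $\{0,d\}$ and $\mathcal E(G)\lesssim\ell^2$. The constants may depend on $d$.*

**Remark 6.3.** Theorems 5.4 and 6.2 give all the entries of the table in the Introduction.

i) For fixed $d$ we have $\ell\simeq\max\{N^{-1/(m+2)},K^{-1/2}\}$. This yields the third row, and the choice $K=N$ yields the second.

ii) We always have $\ell\ge N^{-1/m}$, with equality for $d=N^{2/m}$. This yields the first row. Its non-rectifying entry is attained by the nearest-neighbour coupling $a_{ij}=d^*/h^2$, by Proposition 3.2.

iii) For fixed $d$, the two terms in $\ell$ balance at $K\simeq N^{2/(m+2)}$, the number of connections used in [4]. In either class of networks, this is the smallest order of $K$ that allows the optimal rate, and additional inputs cannot improve that rate.

## 7 Conclusions

For smooth data in a periodic box, we have found the best order of accuracy, in the maximum norm on a finite time interval, with which $N$ FitzHugh-Nagumo neurons can follow their continuum limit. With identical fixed conductances it is $N^{-3/(m+2)}$. Without convection, the best order for non-rectifying or homogeneous networks is $N^{-2/(m+2)}$. Going beyond it requires both rectifying synapses and a wiring that varies from neuron to neuron.

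The results concern orders of magnitude, and we have not tried to optimize the constants. The lower bounds use accuracy at every neuron, so the optimal rates in averaged norms are not determined here. Domains with a boundary and discontinuous stimuli are also outside the present analysis.
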